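\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lin}{L_{\rm in}}
\newcommand{\Lout}{L_{\rm out}}

\title{\textbf{On the distance that the walls of a box must travel to control a quantum particle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the walls of a one-dimensional box must move in order to approximate an arbitrary unitary operator, in the strong topology, on the particle inside. If neither the duration nor the intermediate length of the box is restricted, the optimal total distance is $\max\{\ell_0+\ell_1,2|d_1-d_0|\}$, where $\ell_0,\ell_1$ are the initial and final lengths and $d_0,d_1$ the centers. We also prove that a rigid box approximates every unitary when it is pushed in one direction, as slowly as desired, over twice its length, and that no distance smaller than its length suffices. The lower bounds follow from a trace inequality for the resolvent. The construction processes the states at high energy, where little motion is needed.
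\end{abstract}

\section{Introduction}

Once a quantum system is known to be approximately controllable, one would like to know what the control costs. In infinite dimension the cost may diverge as the target becomes more excited or the tolerance becomes smaller. For bilinear systems with discrete spectrum, the usual measure of cost is the $L^1$ norm of the control. The geometric method of~\cite{CMSB,BCCS} gives upper bounds that depend on the levels involved. For instance, the bound for a permutation of $m$ eigenstates in~\cite[Theorem 2.13]{BCCS} contains a factor $2^{m-1}-1$. Lower bounds are obtained there by following individual amplitudes, and single transitions are analyzed further in~\cite{Chambrion,BCCenergy}. For weakly coupled systems, the $L^1$ norm controls the growth of a Sobolev norm of the state~\cite{BCCweak}, so no fixed budget can serve all targets.

A particle in a box with moving walls is one of the basic models of the theory. Translations of the box were studied in~\cite{Rouchon,BC,Coron}, and changes of its length in~\cite{Beauchard,BLT}. Slow deformations of domains in dimension at least two were treated in~\cite{DJT}. Our starting point is the work of Balmaseda, Lonigro and P\'erez-Pardo~\cite{BLP}. They prove global approximate controllability for a box whose length and center are driven by one scalar function, with a parity restriction for pure dilations. They also observe that rigid translations can be handled by passing to a uniform electric field. The controls of their main theorem have small slope. They also have jumps, whose number grows with the accuracy, and no estimate of their total variation is given.

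Here we determine how far this result can be improved in terms of the \emph{travel}, the total distance covered by the two walls. The travel turns out to be bounded independently of the states, of their number and of the accuracy. When the box is allowed to become arbitrarily short on the way, the best bound is
\[
\max\{\ell_0+\ell_1,\;2|d_1-d_0|\},
\]
cf.\ Theorem~\ref{thm:main}. This is the distance needed to collapse the box to a point and open it again, and for a generic unitary no motion does better. A uniform bound also holds without any collapse. It is enough to push a rigid box forward by twice its length, or to let one wall cover slightly more than four times the length in oscillations of arbitrarily small amplitude, cf.\ Theorem~\ref{thm:families}. These two constants are optimal up to a factor of at most two. All our motions are smooth and arbitrarily slow. We give no bound on their duration.

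To our knowledge, both the uniform bounds and the matching lower bound are new. Simultaneous control of several states, without such bounds, is known for other bilinear systems~\cite{BCCS,MN}. Several of our tools are classical. The lower bound rests on Hadamard's formula for the variation of a Green function~\cite{Hadamard}, which we use in the Heisenberg picture. The construction uses the rescaling of time of~\cite{BMT,BLT}, the revivals of the square well~\cite{AS}, and the explicit solvability of uniformly moving walls, which goes back to~\cite{DR}. It also uses averaging of small periodic controls, in the spirit of~\cite{BCCS,Chambrion}.

The results are stated in Section~\ref{sec:main}. Section~\ref{sec:lower} contains the trace inequality and the lower bounds, and Section~\ref{sec:upper} the constructions. Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries and main results}\label{sec:main}

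We work in $\hilb=L^2(0,1)$, with scalar product antilinear in the first argument. Let $H=-\partial_x^2$ on $\dom=\mathrm H^2(0,1)\cap\mathrm H^1_0(0,1)$. Its eigenvalues and eigenvectors are
\[
E_n=\pi^2n^2,\qquad \varphi_n(x)=\sqrt2\sin(n\pi x),\qquad n\ge1.
\]
We write $p=-\ii\partial_x$ and, for a real affine function $\xi$,
\[
\xi\circ p=-\ii\bigl(\xi\partial_x+\tfrac12\xi'\bigr).
\]
These operators are symmetric on $\mathrm H^1_0(0,1)$ and infinitesimally $H$-bounded. The parity operator is $(\Pi\psi)(x)=\psi(1-x)$, so that $\Pi\varphi_n=(-1)^{n+1}\varphi_n$.

A \emph{gate} is a unitary operator on $\hilb$. The group of gates always carries the strong operator topology, which is metrizable and makes multiplication jointly continuous. Let $\hilb_N=\operatorname{span}\{\varphi_1,\dots,\varphi_N\}$, and extend the elements of $\mathrm{SU}(\hilb_N)$ by the identity. The union of these groups is dense. Indeed, given a gate $G$, one can approximate $G\varphi_1,\dots,G\varphi_n$ by an orthonormal family in some $\hilb_N$ with $N>n$, and complete this family to a unitary matrix of determinant one.

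\subsection{Motions of the box and their travel}

\begin{definition}
A \emph{motion} is a pair of continuous, piecewise $\mathrm C^2$ functions $a<b$ on some interval $[0,T]$. The box $[a,b]$ has length $\ell=b-a$ and center $d=(a+b)/2$. The \emph{travel} of the motion is
\[
L=\int_0^T\bigl(|\dot a|+|\dot b|\bigr)\dd t=\Lin+\Lout,
\qquad
\Lin=\int_0^T\bigl(\max\{\dot a,0\}+\max\{-\dot b,0\}\bigr)\dd t .
\]
\end{definition}

Thus $\Lin$ and $\Lout$ are the distances covered inwards and outwards. Denote the initial and final values of $(\ell,d)$ by $(\ell_0,d_0)$ and $(\ell_1,d_1)$. Since $\Lout-\Lin=\ell_1-\ell_0$, we have
\begin{equation}\label{eq:inout}
L=2\Lin+\ell_1-\ell_0 .
\end{equation}

The particle obeys $\ii\partial_t\Phi=-\partial_x^2\Phi$ on $(a(t),b(t))$, with Dirichlet conditions. As in~\cite{DiMartino,BLP}, we pass to the rescaled state $\psi(t,x)=\sqrt{\ell}\,\Phi(t,a+\ell x)$. It satisfies
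\begin{equation}\label{eq:schro}
\ii\dot\psi=\Bigl(\frac1{\ell^2}H-\frac1\ell\,\xi_t\circ p\Bigr)\psi,
\qquad \xi_t(x)=(1-x)\,\dot a(t)+x\,\dot b(t).
\end{equation}
This Hamiltonian is self-adjoint on the fixed domain $\dom$, and it is strongly $\mathrm C^1$ there on each smooth piece of the motion. By Kato's theorem~\cite[Section X.12]{RS}, it generates a unitary propagator $U(t,s)$ that preserves $\dom$ and solves Eq.~\eqref{eq:schro} in the strong sense on each piece. We call $U=U(T,0)$ the \emph{propagator of the motion}.

\begin{definition}
A gate $G$ is \emph{realizable} by a class of motions if it lies in the closure of the set of their propagators. Equivalently, for all $\psi_1,\dots,\psi_n\in\hilb$ and $\epsilon>0$, some motion of the class satisfies
\[
\|U\psi_j-G\psi_j\|<\epsilon,\qquad j=1,\dots,n.
\]
It is \emph{slowly realizable} if, for all $r>0$ and $q\in\mathbb N$, the motion can also be taken $\mathrm C^\infty$, at rest near $t=0$ and $t=T$, and with $|a^{(k)}|,|b^{(k)}|<r$ for $1\le k\le q$.
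\end{definition}

If every gate is realizable, then the system is globally approximately controllable: take $n=1$.

\subsection{The minimal travel of the walls}

The lower bounds can be tested on one explicit gate. Let $\sigma$ be the involution of the positive integers that exchanges the $k$th odd square with the $k$th odd non-square, and the $k$th even square with the $k$th even non-square. Set
\[
G_*\varphi_n=\varphi_{\sigma(n)} .
\]
This gate commutes with $\Pi$.

\begin{theorem}\label{thm:main}
Let $\ell_0,\ell_1>0$ and $d_0,d_1\in\mathbb R$. Consider the motions with these initial and final values, and put
\[
L_*=\max\{\ell_0+\ell_1,\;2|d_1-d_0|\}.
\]
\begin{itemize}
\item[(i)] If $\Lambda>L_*$, every gate is slowly realizable with travel at most $\Lambda$.
\item[(ii)] There is a dense $G_\delta$ set of gates, containing $G_*$, no element of which is realizable with travel at most $\Lambda$ for any $\Lambda<L_*$.
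\end{itemize}
\end{theorem}

Next we consider the families of motions with one scalar control introduced in~\cite{BLP}:
\begin{equation}\label{eq:family}
\ell(t)=\ell_0+\lambda f(t),\qquad d(t)=d_0+\delta f(t),\qquad f(0)=0,
\end{equation}
where $\lambda\ge0$ and $\delta\in\mathbb R$ are fixed. They include the rigid box ($\lambda=0$), the single moving wall ($|\delta|=\lambda/2$) and the pure dilation ($\delta=0$). Their travel is
\begin{equation}\label{eq:travelf}
L=\max\{\lambda,2|\delta|\}\int_0^T|\dot f|\,\dd t .
\end{equation}

\begin{theorem}\label{thm:families}
Let $G$ be a gate and $\ell_0>0$. Then $G$ is slowly realizable by motions of the form~\eqref{eq:family} in each of the following classes.
\begin{itemize}
\item[(i)] \emph{One push.} Here $\lambda=0$ and $\delta=1$. The function $f$ is nondecreasing and $f(T)=D$, where $D\ge2\ell_0$ is prescribed.
\item[(ii)] \emph{Small oscillations.} Here $\lambda\ge0$, $\delta\ne0$ and $\eta>0$ are prescribed, and
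\[
f(T)=0,\qquad |f|<\eta,\qquad \int_0^T|\dot d|\,\dd t<2\ell_0+\eta .
\]
\item[(iii)] \emph{One compression and one expansion.} Here $\lambda=1$, while $\delta\in\mathbb R$ and $\ell_1>0$ are prescribed. If $\delta=0$, we assume $G\Pi=\Pi G$. The function $f$ is first nonincreasing and then nondecreasing, and
\[
f(T)=\ell_1-\ell_0,\qquad \int_0^T|\dot f|\,\dd t<\ell_0+\ell_1 .
\]
\end{itemize}
\end{theorem}

The last theorem shows how much room is left in these bounds. No monotonicity or restriction on the speed is assumed in it.

\begin{theorem}\label{thm:optimal}
Consider motions of the form~\eqref{eq:family}.
\begin{itemize}
\item[(i)] Let $\lambda=1$, $|\delta|\le1/2$ and $\Lambda<\ell_0+\ell_1$. Then $G_*$ is not realizable with $\ell(T)=\ell_1$ and $\int|\dot f|\le\Lambda$.
\item[(ii)] Let $|\delta|\ge\lambda/2$ and $\Lambda<\ell_0$. Then $G_*$ is not realizable with $\ell(T)=\ell_0$ and $\int|\dot d|\le\Lambda$.
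\item[(iii)] Let $\lambda=0$, $\delta=1$ and $\Lambda>0$. The following property holds if and only if $\Lambda\ge\ell_0$: for all $n\in\mathbb N$ and $\epsilon>0$, and all sufficiently large $N$, some motion with $\int|\dot d|\le\Lambda$ satisfies
\begin{equation}\label{eq:lift}
\|U\varphi_j-\varphi_{N+j}\|<\epsilon,\qquad j=1,\dots,n .
\end{equation}
\end{itemize}
\end{theorem}

Let us spell out the three basic cases.
\begin{itemize}
\item With a single moving wall, the optimal travel is $\ell_0+\ell_1$. It is achieved with one change of direction, whatever the accuracy.
\item For pure dilations the optimal travel is again $\ell_0+\ell_1$. All propagators commute with $\Pi$, so Theorem~\ref{thm:families}(iii) identifies the realizable gates. One state can therefore be steered arbitrarily close to another exactly when their even parts have equal norms and so do their odd parts. Definite parity is not needed.
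\item For a rigid box, the optimal displacement lies between $\ell_0$ and $2\ell_0$. For the task of lifting the lowest levels to high energy, it is exactly $\ell_0$.
\end{itemize}

The constructions are carried out in three steps:
\begin{itemize}
\item[(a)] We use revivals to show that slow motions reproduce a class of effective Hamiltonians.
\item[(b)] We approximate any gate by two fast sweeps of the box, separated by an operation at high energy that needs almost no motion.
\item[(c)] We convert these effective evolutions into motions of the walls.
\end{itemize}

\section{A trace inequality and the lower bounds}\label{sec:lower}

We begin with the matrix elements of the interaction.

\begin{lemma}\label{lem:matrix}
Let $\xi$ be real and affine, and put $V_{mn}=\langle\varphi_m,(\xi\circ p)\varphi_n\rangle$. Then $V_{nn}=0$ and
\begin{equation}\label{eq:green}
\ii(E_m-E_n)V_{mn}=2\xi'E_n\delta_{mn}-\bigl[\xi\varphi_m'\varphi_n'\bigr]_0^1 .
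\end{equation}
\end{lemma}

\begin{proof}
Let $\chi=\ii(\xi\circ p)\varphi_n=\xi\varphi_n'+\frac12\xi'\varphi_n$. Then $\varphi_n\chi=\frac12(\xi\varphi_n^2)'$, which gives $V_{nn}=0$. Moreover, $-\chi''=E_n\chi+2\xi'E_n\varphi_n$. Substitute this into Green's identity
\[
\int_0^1(-\varphi_m''\chi+\varphi_m\chi'')\,\dd x=-[\varphi_m'\chi]_0^1
\]
to obtain Eq.~\eqref{eq:green}.
\end{proof}

For $\kappa>0$, we denote the resolvent of the energy in a box of length $\ell$, and its eigenvalues, by
\[
R_\ell=(\ell^{-2}H+\kappa^2)^{-1},\qquad r_n(\ell)=(\ell^{-2}E_n+\kappa^2)^{-1}.
\]
Comparison with integrals gives, as $\kappa\to\infty$,
\begin{equation}\label{eq:weyl}
2\kappa\sum_{n\ge1}r_n(\ell)\longrightarrow\ell,
\qquad
2\kappa\sum_{k\ge1}r_{k^2}(\ell)=O(\kappa^{-1/2}).
\end{equation}

\begin{theorem}\label{thm:trace}
Let $U$ be the propagator of a motion with initial and final lengths $\ell_0,\ell_1$. For every $\kappa>0$ and every orthogonal projection $Q$,
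\begin{equation}\label{eq:trace}
-\Lout\le2\kappa\,\tr\Bigl[Q\bigl(R_{\ell_0}-U^\dagger R_{\ell_1}U\bigr)\Bigr]\le\Lin .
\end{equation}
In particular, the trace norm of $R_{\ell_0}-U^\dagger R_{\ell_1}U$ is at most $L/(2\kappa)$.
\end{theorem}

\begin{proof}
Write $R=R_{\ell(t)}$ and $V=\xi_t\circ p$. The operator $VR$ is bounded, and $R$ commutes with $H$. For two strong solutions $\psi,\chi$ of Eq.~\eqref{eq:schro} we therefore have
\[
\frac{\dd}{\dd t}\langle\psi,R\chi\rangle=\langle\psi,K\chi\rangle,
\qquad
K=\dot R-\frac\ii\ell\bigl(VR-(VR)^\dagger\bigr).
\]
Now $\dot r_n=2\dot\ell E_nr_n^2/\ell^3$ and $r_n-r_m=r_mr_n(E_m-E_n)/\ell^2$. Since $\xi_t'=\dot\ell$, Lemma~\ref{lem:matrix} gives
\[
\langle\varphi_m,K\varphi_n\rangle
=\frac{r_mr_n}{\ell^3}\Bigl(2\dot\ell E_n\delta_{mn}-\ii(E_m-E_n)V_{mn}\Bigr)
=\frac{r_mr_n}{\ell^3}\bigl[\xi_t\varphi_m'\varphi_n'\bigr]_0^1 .
\]
This is Hadamard's formula:
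\begin{equation}\label{eq:hadamard}
K=\dot b\,|g_1\rangle\langle g_1|-\dot a\,|g_0\rangle\langle g_0|,
\qquad
g_y=\ell^{-3/2}\sum_{n\ge1}r_n\varphi_n'(y)\,\varphi_n .
\end{equation}
Two integrations by parts show that $g_0$ has the same coefficients as the function
\[
x\longmapsto\sqrt\ell\;\frac{\sinh(\kappa\ell(1-x))}{\sinh(\kappa\ell)},
\]
which lies between $0$ and $\sqrt\ell\,\e^{-\kappa\ell x}$. Hence, whatever the value of $\ell$,
\begin{equation}\label{eq:gnorm}
\|g_1\|^2=\|g_0\|^2\le\frac1{2\kappa}.
\end{equation}

Integrate $U(t,0)^\dagger K(t)U(t,0)$ over $[0,T]$, and separate the terms of Eq.~\eqref{eq:hadamard} according to their sign. The result is
\[
R_{\ell_0}-U^\dagger R_{\ell_1}U=X_{\rm in}-X_{\rm out},
\qquad X_{\rm in},X_{\rm out}\ge0 .
\]
By Eq.~\eqref{eq:gnorm}, $2\kappa\tr X_{\rm in}\le\Lin$ and $2\kappa\tr X_{\rm out}\le\Lout$. Both claims follow.
\end{proof}

\begin{remark}
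The controls of~\cite{BLP} may jump, with the rescaled state left unchanged at the jump. Theorem~\ref{thm:trace} also covers them, provided the jumps of the walls are counted in $\Lin$ and $\Lout$. Indeed, a jump from length $\ell$ to length $\ell'$ changes $R$ by an operator with the sign of $\ell'-\ell$. Its trace has modulus at most $|\ell'-\ell|/(2\kappa)$, because $\partial_\ell\tr R_\ell=\|g_0\|^2$. All our lower bounds thus hold in that larger class.
\end{remark}

\begin{proposition}\label{prop:lower}
Let $G=G_*F$ with $F\in\mathrm{SU}(\hilb_N)$ for some $N$. If $G$ is realizable by motions with initial and final lengths $\ell_0,\ell_1$ and travel at most $\Lambda$, then $\Lambda\ge\ell_0+\ell_1$.
\end{proposition}

\begin{proof}
By Eq.~\eqref{eq:inout}, these motions satisfy $\Lin\le\Lambda':=(\Lambda+\ell_0-\ell_1)/2$. Let $Q$ project onto the span of the $\varphi_n$ with $N<n\le N'$ and $n$ not a square. Since $Q$ has finite rank, inequality~\eqref{eq:trace} passes to the strong limit $G$. It yields
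\[
\Lambda'\ge2\kappa\sum_n\bigl(r_n(\ell_0)-r_{\sigma(n)}(\ell_1)\bigr),
\]
where the sum runs over the same indices. The numbers $\sigma(n)$ are distinct squares, and $r_n\le\kappa^{-2}$. Letting $N'\to\infty$, we get
\[
\Lambda'\ge2\kappa\sum_{n\ge1}r_n(\ell_0)-\frac{2N}\kappa-2\kappa\sum_{k\ge1}\bigl(r_{k^2}(\ell_0)+r_{k^2}(\ell_1)\bigr).
\]
By Eq.~\eqref{eq:weyl}, the right-hand side tends to $\ell_0$ as $\kappa\to\infty$. Thus $\Lambda'\ge\ell_0$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Every motion between the given boxes has $L\ge2|d_1-d_0|$. Let $C_\Lambda$ be the closed set of gates realizable with travel at most $\Lambda$. By Proposition~\ref{prop:lower}, if $\Lambda<L_*$ then $C_\Lambda$ contains none of the gates $G_*F$. These gates form a dense set, which includes $G_*$. The complement of $\bigcup_kC_{L_*-1/k}$ is therefore the required set.
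\end{proof}

\begin{proof}[Proof of the negative statements in Theorem~\ref{thm:optimal}]
By Eq.~\eqref{eq:travelf}, the travel is $\int|\dot f|$ in case (i) and $2\int|\dot d|$ in case (ii). Both statements then follow from Proposition~\ref{prop:lower}.

In case (iii) we have $\Lin=\int|\dot d|$. Let $\Lambda<\ell_0$. By Eq.~\eqref{eq:weyl}, we can fix $\kappa$ and $n$ with $2\kappa\sum_{j\le n}r_j(\ell_0)>\Lambda$. If Eq.~\eqref{eq:lift} holds, Theorem~\ref{thm:trace} with $Q$ the projection onto $\hilb_n$ gives
\[
\Lin\ge2\kappa\sum_{j\le n}\bigl(r_j(\ell_0)-r_{N+j}(\ell_0)-2\epsilon\kappa^{-2}\bigr).
\]
For small $\epsilon$ and all large $N$, this exceeds $\Lambda$.
\end{proof}

\begin{remark}\label{rem:single}
The sharp constant concerns gates, that is, arbitrarily large finite families of states. A single state already needs a fixed fraction of it. Take $\ell_0=\ell_1=\ell$, $\kappa=\pi/\ell$ and $Q=|\varphi_1\rangle\langle\varphi_1|$. By Eqs.~\eqref{eq:inout} and~\eqref{eq:trace}, a bound on the travel that allows $\varphi_1$ to be steered arbitrarily close to $\varphi_m$ must be at least
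\[
\frac{2\ell}\pi\cdot\frac{m^2-1}{m^2+1}.
\]
\end{remark}

\section{Proving the upper bounds}\label{sec:upper}

For the motions~\eqref{eq:family}, the Hamiltonian in Eq.~\eqref{eq:schro} is $\ell^{-2}(H-\ell\dot f\,V)$, where from now on
\[
V=\bigl(\lambda(x-\tfrac12)+\delta\bigr)\circ p .
\]
By Lemma~\ref{lem:matrix}, $V$ has zero diagonal and
\begin{equation}\label{eq:V}
V_{mn}=\frac{2\ii mn}{m^2-n^2}\times
\begin{cases}
-2\delta,& m-n\text{ odd},\\
\lambda,& m-n\text{ even},\ m\ne n .
\end{cases}
\end{equation}
The case $\lambda=0$, $\delta=1$ gives the matrix elements $p_{mn}$ of $p$.

A change of time makes the system exactly bilinear. Given a real $u\in\mathrm C_c^\infty(0,S)$, define $f$ and $t$ as functions of $\tau\in[0,S]$ by
\begin{equation}\label{eq:time}
\frac{\dd f}{\dd\tau}=u\ell,\qquad \frac{\dd t}{\dd\tau}=\ell^2,\qquad \ell=\ell_0+\lambda f,\qquad f(0)=t(0)=0 .
\end{equation}
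Then $\ell=\ell_0\exp(\lambda\int_0^\tau u)>0$. We obtain a smooth motion, at rest near its endpoints, with
\begin{equation}\label{eq:dictionary}
\dot f=u/\ell,\qquad \int|\dot f|\,\dd t=\int\ell\,|u|\,\dd\tau .
\end{equation}
Its propagator coincides with the propagator over $[0,S]$ of
\begin{equation}\label{eq:bilinear}
\ii\partial_\tau\psi=(H-u(\tau)V)\psi .
\end{equation}

\subsection{Step one: slow motions and effective Hamiltonians}

The free evolution is periodic: $\e^{-\ii PH}=I$ for $P=2/\pi$. We call a real function $v\in\mathrm C_c^\infty(0,\infty)$ a \emph{pulse}, and set
\[
B_v\psi=\int v(\tau)\,\e^{\ii\tau H}V\e^{-\ii\tau H}\psi\,\dd\tau,\qquad\psi\in\dom .
\]
With $\hat v(\omega)=\int v(\tau)\e^{\ii\omega\tau}\dd\tau$, we have
\begin{equation}\label{eq:B}
\langle\varphi_m,B_v\varphi_n\rangle=\hat v(E_m-E_n)\,V_{mn}.
\end{equation}
The function $\hat v$ decreases rapidly, and $|E_m-E_n|\ge\pi^2(m+n)$ for $m\ne n$. So $B_v$ extends to a self-adjoint Hilbert--Schmidt operator.

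A pulse $\rho\ge0$ is \emph{neutral} if $\int\rho=1$ and $\hat\rho(\pi^2k)=0$ for all integers $k\ne0$. In that case $B_\rho=0$. To construct one, convolve the normalized indicator function of $[0,jP]$, $j\in\mathbb N$, with a nonnegative pulse of integral one. In this way $\rho$ can be made positive on any given compact subset of $(0,\infty)$.

Let $\rho$ be neutral and $\omega\in\pi^2\mathbb N$, $\omega>0$. Consider the nonnegative pulse
\begin{equation}\label{eq:resonant}
v(\tau)=c\,\rho(\tau)\bigl(1+\cos(\omega\tau-\theta)\bigr),\qquad c\ge0,\quad\theta\in\mathbb R .
\end{equation}
It satisfies $\int v=c$ and $\hat v(\pm\omega)=\frac c2\e^{\pm\ii\theta}$, and $\hat v$ vanishes at all other nonzero points of $\pi^2\mathbb Z$. Hence $B_v$ only couples levels whose energies differ by $\omega$.

We use Chernoff's product formula in the following form~\cite{Chernoff},~\cite[Section III.5]{EN}. Let $F(h)$, $h\ge0$, be contractions with $F(0)=I$, and let $X$ be self-adjoint. If $h^{-1}(F(h)\psi-\psi)\to-\ii X\psi$ as $h\to0$ for all $\psi$ in a core of $X$, then $F(1/k)^k\to\e^{-\ii X}$ strongly.

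\begin{lemma}\label{lem:average}
Let $v$ be a pulse and $s\ge0$. There are controls $u_k$, each a sum of $k$ translates of $v/k$ supported in disjoint intervals, whose propagators for Eq.~\eqref{eq:bilinear} converge strongly to $\e^{-\ii(sH-B_v)}$.
\end{lemma}

\begin{proof}
Choose a multiple $S$ of $P$ with $\operatorname{supp}v\subset(0,S)$. Let $U_h(\tau,\tau')$ be the propagator for the control $hv$. For $\psi\in\dom$, Duhamel's formula reads
\[
U_h(S,\tau')\psi=\e^{-\ii(S-\tau')H}\psi+\ii h\int_{\tau'}^Sv(\tau)\,U_h(S,\tau)V\e^{-\ii(\tau-\tau')H}\psi\,\dd\tau .
\]
The integral is bounded uniformly in $h$. Therefore $U_h(S,\tau')\to\e^{\ii\tau'H}$ strongly as $h\to0$, first on $\dom$ and then, by unitarity, on $\hilb$. Insert this limit into the formula with $\tau'=0$. Dominated convergence gives
\[
U_h(S,0)\psi=\psi+\ii hB_v\psi+o(h),\qquad\psi\in\dom .
\]
Chernoff's formula thus applies to $F(h)=\e^{-\ii hsH}U_h(S,0)$ and $X=sH-B_v$, with core $\dom$. The operator $F(1/k)^k$ is the propagator of $k$ repetitions of $v/k$, each followed by a pause of duration $s/k$.
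\end{proof}

\begin{remark}\label{rem:slow}
By concatenation, the lemma applies to any finite product of gates $\e^{-\ii(s_jH-B_{v_j})}$. The resulting controls satisfy $\int u_k=\sum_j\int v_j$ and $\|u_k\|_{L^1}=\sum_j\|v_j\|_{L^1}$. In particular, $\ell$ stays in a compact subset of $(0,\infty)$ independent of $k$. Moreover, $u_k$ and each of its derivatives are uniformly $O(1/k)$. By Eqs.~\eqref{eq:time}--\eqref{eq:dictionary}, every derivative of $f$ of positive order with respect to $t$ is $O(1/k)$ as well. So these motions become arbitrarily slow.
\end{remark}

\subsection{Step two: two sweeps and an operation at high energy}

In this step $V=p$, and we write $A_w$ for the corresponding operator $B_w$. For $\mu\ge0$, let $\mathcal R(\mu)$ be the closure, in the group of gates, of the set of finite products
\begin{equation}\label{eq:products}
\prod_j\e^{-\ii(s_jH-A_{w_j})},\qquad s_j\ge0,\quad w_j\ge0\text{ pulses},\quad\sum_j\int w_j\le\mu .
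\end{equation}
Then $\mathcal R(\mu)\mathcal R(\mu')\subset\mathcal R(\mu+\mu')$. The parameter $\mu$ is the displacement of a rigid box, in units of its length.

We first show that a displacement of order $1/N$ gives full control of a fixed number of levels around the $N$th one. Define the contractions
\[
J_N:\ell^2(\mathbb Z)\to\hilb,\qquad J_N\alpha=\sum_{k>-N}\alpha(k)\,\varphi_{N+k}.
\]

\begin{lemma}\label{lem:window}
Let $(\alpha_j)_{j\le n}$ and $(\beta_j)_{j\le n}$ be orthonormal families in $\ell^2(\mathbb Z)$, and let $\epsilon,\mu>0$. For all sufficiently large $N$ there is $Z_N\in\mathcal R(\mu)$ with
\[
\|Z_NJ_N\alpha_j-J_N\beta_j\|<\epsilon,\qquad j=1,\dots,n .
\]
\end{lemma}

\begin{proof}
After truncation and orthonormalization, it is enough to treat families supported in $\{-M,\dots,M\}$, with $2M+1>n$. Some $Z\in\mathrm{SU}(2M+1)$ then maps each $\alpha_j$ to $\beta_j$. By elimination of matrix entries, $Z$ is a finite product of $\mathrm{SU}(2)$ matrices acting on adjacent coordinates. Using Euler angles, it is a finite product of rotations
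\begin{equation}\label{eq:givens}
\exp\Bigl(\ii\bigl(z\,|k+1\rangle\langle k|+\bar z\,|k\rangle\langle k+1|\bigr)\Bigr),\qquad z\in\mathbb C,\quad -M\le k<M .
\end{equation}
This factorization does not depend on $N$.

Let $N>5M$ and consider one factor. Take a pulse $w$ of the form~\eqref{eq:resonant}, with
\[
\omega=\pi^2\bigl(2(N+k)+1\bigr),\qquad \tfrac c2\,\e^{\ii\theta}\,p_{N+k+1,N+k}=z .
\]
Since $|p_{m+1,m}|=4m(m+1)/(2m+1)\ge2m$, we have $\int w=c\le|z|/(N-M)$.

The operator $A_w$ can couple two levels $m>m'$ only if
\[
(m-m')(m+m')=2(N+k)+1 .
\]
Apart from the intended pair, this requires $m-m'\ge3$, and then
\[
m<m+m'\le\frac{2N+2M}3<N-M .
\]
Thus the span of $\varphi_{N-M},\dots,\varphi_{N+M}$ is invariant under $A_w$, and $\e^{\ii A_w}$ acts on it exactly as the rotation~\eqref{eq:givens}. The product $Z_N$ of these gates acts there as $Z$. It belongs to $\mathcal R(C/(N-M))$, with $C$ independent of $N$.
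\end{proof}

To bring the states to high energy, we move the box quickly over almost its whole length. Fix $\gamma\in(\frac12,1)$, and let $\hilb^\gamma$ be the subspace of functions supported in $[1-\gamma,\gamma]$. For even $N$, define the \emph{sweep}
\[
S_N=\e^{-\ii(sH-\gamma p)},\qquad s=\frac\gamma{\pi N}.
\]

\begin{lemma}\label{lem:sweep}
We have $S_N\in\mathcal R(\gamma)$. Moreover, there are linear isometries $C_\pm:\hilb^\gamma\to\ell^2(\mathbb Z)$ such that, for every $\psi\in\hilb^\gamma$,
\[
\|S_N\psi-J_NC_+\psi\|\to0,\qquad\|S_N^\dagger\psi-J_NC_-\psi\|\to0
\]
as $N\to\infty$ through even integers.
\end{lemma}

\begin{proof}
Take pulses $w_j\ge0$ with integral $\gamma$ and support in $(0,1/j)$. Then $A_{w_j}\psi\to\gamma p\psi$ for all $\psi\in\dom$. The operators $sH-A_{w_j}$ and $sH-\gamma p$ are self-adjoint on $\dom$. Convergence on a common core implies strong convergence of the unitary groups~\cite[Theorems VIII.21 and VIII.25]{RS}. Hence $S_N\in\mathcal R(\gamma)$.

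Put $k_0=\pi N/2$, so that $\gamma=2k_0s$. On $\dom$ we have $H-2k_0p=\e^{\ii k_0x}H\e^{-\ii k_0x}-k_0^2$, and therefore
\[
S_N=\e^{\ii sk_0^2}\,\e^{\ii k_0x}\,\e^{-\ii sH}\,\e^{-\ii k_0x}.
\]
Extend $\psi$ by zero to $(-1,1)$ and then $2$-periodically. Let $\psi_s=\e^{\ii s\partial_x^2}\psi$ be its free evolution on $\mathbb R/2\mathbb Z$. Since $N$ is even, $\e^{-\ii k_0x}\psi$ is also $2$-periodic. Checking on each Fourier mode, we see that its free evolution is $\e^{-\ii sk_0^2}\e^{-\ii k_0x}\psi_s(x+\gamma)$. The Dirichlet evolution is obtained by subtracting the reflection of this function about $x=0$. The same computation applies with $(s,\gamma)$ replaced by $(-s,-\gamma)$. For $0<x<1$, we find
\begin{align*}
(S_N\psi)(x)&=\psi_s(x+\gamma)-\e^{\ii\pi Nx}\,\psi_s(\gamma-x),\\
(S_N^\dagger\psi)(x)&=\psi_{-s}(x-\gamma)-\e^{\ii\pi Nx}\,\psi_{-s}(2-\gamma-x).
\end{align*}
As $N\to\infty$, $\psi_{\pm s}\to\psi$ in $L^2(\mathbb R/2\mathbb Z)$. The support condition makes $\psi(x\pm\gamma)$ vanish on $(0,1)$. It also makes
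\[
\psi\mapsto-\psi(\gamma-\cdot)\qquad\text{and}\qquad\psi\mapsto-\psi(2-\gamma-\cdot)
\]
isometries from $\hilb^\gamma$ into $\hilb$.

It remains to describe $\e^{\ii\pi Nx}\chi$ for a fixed $\chi\in\hilb$. By the Riemann--Lebesgue lemma, for each $k\in\mathbb Z$,
\[
\langle\varphi_{N+k},\e^{\ii\pi Nx}\chi\rangle\longrightarrow(C\chi)(k):=\frac\ii{\sqrt2}\int_0^1\e^{-\ii\pi kx}\chi(x)\,\dd x .
\]
Parseval's identity on $(-1,1)$ shows that $C$ is an isometry. The coefficient sequences, extended by zero to $k\le-N$, thus converge pointwise and have the same $\ell^2$ norm as their limit. So they converge in $\ell^2(\mathbb Z)$, and $\|\e^{\ii\pi Nx}\chi-J_NC\chi\|\to0$. Composing $C$ with the two isometries above gives $C_\pm$.
\end{proof}

\begin{proposition}\label{prop:core}
Every gate belongs to $\mathcal R(2)$. Moreover, for all $n$ and $\epsilon>0$ and all sufficiently large $N$, some $U\in\mathcal R(1)$ satisfies Eq.~\eqref{eq:lift}.
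\end{proposition}

\begin{proof}
Fix a gate $G$, an integer $n$ and $\epsilon>0$. For $\gamma$ close to $1$, truncation and orthonormalization give orthonormal families $(\psi_j)_{j\le n}$ and $(\chi_j)_{j\le n}$ in $\hilb^\gamma$ with
\[
\|\psi_j-\varphi_j\|<\epsilon/4,\qquad\|\chi_j-G\varphi_j\|<\epsilon/4 .
\]
Apply Lemma~\ref{lem:window} to $\alpha_j=C_+\psi_j$ and $\beta_j=C_-\chi_j$, with accuracy $\epsilon/4$ and $\mu=1-\gamma$. Then $S_NZ_NS_N\in\mathcal R(1+\gamma)\subset\mathcal R(2)$. By Lemma~\ref{lem:sweep},
\[
\|S_NZ_NS_N\psi_j-\chi_j\|=\|Z_NS_N\psi_j-S_N^\dagger\chi_j\|\le\epsilon/4+o(1).
\]
Hence $\|S_NZ_NS_N\varphi_j-G\varphi_j\|<\epsilon$ for all $j\le n$ when $N$ is large and even. Since $\mathcal R(2)$ is closed, it contains $G$.

For the second claim, take instead $\beta_j$ to be the $j$th coordinate vector of $\ell^2(\mathbb Z)$. Then $Z_NS_N\in\mathcal R(1)$ satisfies Eq.~\eqref{eq:lift} for large even $N$. Taking the $(j+1)$th coordinate vector covers the odd values.
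\end{proof}

\subsection{Step three: from effective Hamiltonians back to the walls}

\begin{proof}[Proof of Theorem~\ref{thm:families}]
In each case we approximate $G$ by a finite product of gates $\e^{-\ii(s_jH-B_{v_j})}$ and then apply Lemma~\ref{lem:average}. The motions are arbitrarily slow by Remark~\ref{rem:slow}.

\paragraph{Case (i).} By Proposition~\ref{prop:core}, $G$ is a limit of products~\eqref{eq:products} with $\mu=2$. For such a product the controls $u_k$ are nonnegative. So $f$ is nondecreasing, and its final value is $\ell_0\sum_j\int w_j\le2\ell_0$. Appending a nonnegative multiple of a neutral pulse, with $s=0$, leaves the product unchanged. We choose this multiple so that the final value becomes $D$.

\paragraph{Case (ii).} Start from the same products, and replace each pulse $w$ by
\[
v(\tau)=\frac{w(\tau)-w(\tau-P/2)}{2\delta}.
\]
Since $(E_m-E_n)P/2=\pi(m^2-n^2)$, the number $\hat v(E_m-E_n)$ vanishes when $m-n$ is even. When $m-n$ is odd, it equals $\hat w(E_m-E_n)/\delta$. Eqs.~\eqref{eq:V} and~\eqref{eq:B} then give $B_v=A_w$. Moreover,
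\[
\int v=0,\qquad|\delta|\,\|v\|_{L^1}\le\int w .
\]
The primitive of $u_k$ therefore vanishes at the final time and is uniformly $O(1/k)$. It follows that $f(T)=0$ and $\sup|f|=O(1/k)$. Finally, by Eq.~\eqref{eq:dictionary},
\[
\int|\dot d|\,\dd t=|\delta|\int\ell\,|u_k|\,\dd\tau\le2\ell_0+O(1/k).
\]

\paragraph{Case (iii).} We first show that $G$ is a limit of products of gates $\e^{\ii B_v}$. Let $\nu=1$ if $\delta\ne0$, and $\nu=2$ if $\delta=0$. By Eq.~\eqref{eq:V}, $V$ couples all levels at distance $\nu$, and no levels at a smaller distance.

Consider a pulse~\eqref{eq:resonant} with $\omega=E_{n+\nu}-E_n$. Suppose that $B_v$ couples $m>m'$ with $m\ge n+\nu$. Then $m'\ge n$. The identity $(m-m')(m+m')=\nu(2n+\nu)$ now forces $(m,m')=(n+\nu,n)$. Therefore
\begin{equation}\label{eq:top}
B_v=z\,|\varphi_{n+\nu}\rangle\langle\varphi_n|+\bar z\,|\varphi_n\rangle\langle\varphi_{n+\nu}|+B',
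\end{equation}
where $z\in\mathbb C$ can be chosen freely. The remainder $B'$ has zero diagonal and acts only on $\hilb_{n+\nu-1}$. If $\nu=2$, it commutes with $\Pi$.

Let $\mathfrak g_N$ be the real Lie algebra generated by these operators $\ii B_v$ with $n+\nu\le N$. We claim that $\mathfrak g_N=\mathfrak{su}(\hilb_N)$ if $\nu=1$. If $\nu=2$, we claim that $\mathfrak g_N$ is the direct sum of the algebras $\mathfrak{su}$ of the two parity sectors of $\hilb_N$. For $N=\nu$ all these algebras are zero. Assume the claim for $N-1$, and take $n=N-\nu$ in Eq.~\eqref{eq:top}. Then $\ii B'\in\mathfrak g_{N-1}$, so $\mathfrak g_N$ contains all the couplings between $\varphi_N$ and $\varphi_{N-\nu}$. Together with $\mathfrak g_{N-1}$, they generate the claimed algebra.

The products of the gates $\e^{\ii B_v}$, over all pulses $v$, form a group. By the claim, it contains the corresponding special unitary groups for every $N$. The density statement of Section~\ref{sec:main}, applied in each parity sector if $\nu=2$, shows that $G$ is a limit of such products.

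Fix one product, with pulses $v_j$. Choose a neutral pulse $\rho$ that is positive on all their supports, and replace each $v_j$ by $v_j-c\rho$. This does not change $B_{v_j}$. For large $c$, all the new pulses are nonpositive and
\[
h:=\ell_0\exp\Bigl(\sum_j\int v_j\Bigr)<\ell_1 .
\]
Append the pulse $\log(\ell_1/h)\,\rho$, which does not change the product either. In the resulting motions, $\ell$ decreases from $\ell_0$ to $h$ and then increases to $\ell_1$. Hence $\int|\dot f|=\ell_0+\ell_1-2h<\ell_0+\ell_1$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:optimal}(iii)]
As in Case (i) above, every element of $\mathcal R(1)$ is realizable by rigid motions with $\int|\dot d|\le\ell_0$. The second part of Proposition~\ref{prop:core} gives the stated property for every $\Lambda\ge\ell_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose a point $y$ that belongs to both boxes if they intersect, and lies between them otherwise. The distances from $y$ to the four endpoints add up to $\ell_0+\ell_1$ in the first case, and to $2|d_1-d_0|$ in the second. In both cases the sum is $L_*$. Fix $h>0$ with $L_*+10h\le\Lambda$.

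We use a motion in three parts. The first takes the initial box to $[y,y+h]$. The third takes $[y+2h,y+3h]$ to the final box. In both we interpolate the endpoints linearly, with a monotone smooth parameter that is constant near the ends and as slow as required. Their travels add up to at most $L_*+6h$. Let $U_1$ and $U_3$ be their propagators.

In the second part, we push the box $[y,y+h]$ rigidly by $2h$, which has travel $4h$. By Theorem~\ref{thm:families}(i), the gate $U_3^\dagger GU_1^\dagger$ is slowly realizable by such pushes. Hence $G$ is slowly realizable with travel at most $\Lambda$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Approximate control by moving walls needs only a bounded amount of motion. With unrestricted duration and intermediate length, the optimal travel for arbitrary gates is $\max\{\ell_0+\ell_1,2|d_1-d_0|\}$. With a single moving wall it is $\ell_0+\ell_1$. If the initial and final boxes are disjoint, the optimum equals the travel needed just to move the box, so any gate can be approximated on the way at arbitrarily small extra cost.

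Two constants are not determined here. For a rigid box of length $\ell$, the smallest displacement that suffices for all gates lies in $[\ell,2\ell]$. Theorem~\ref{thm:trace} alone cannot raise the lower end, since the trace norm appearing there is less than $\ell/\kappa$ for every gate. For the control of a single state, with the box returning to its initial position, the optimal travel lies in $[2\ell/\pi,2\ell]$ by Remark~\ref{rem:single} and Theorem~\ref{thm:main}. It would be interesting to find both values, and to see whether the volume swept by the boundary plays the role of the travel in higher dimension.

\end{document}
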